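# Global Solution Bounds for Polyhedral Variational Inequalities without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study variational inequalities defined by a continuous function and a graph-convex polyhedral multifunction in finite dimensions. We give necessary and sufficient conditions for such a problem to have, for every constant term and every feasible parameter, a unique solution obeying a prescribed global Lipschitz bound. The conditions are a local estimate on each face, coherent orientation in the sense of topological degree, and a condition on pairs of faces whose dimensions differ by two. The last condition cannot be dropped in general, but it follows from the other two if the sets are bounded, if the function is continuously differentiable, or if all right-hand sides of the constraints vary freely. This removes strong monotonicity and Lipschitz continuity from a global bound of Robinson and Lu. Under their original hypotheses we obtain the best possible form of that bound.

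**Keywords** variational inequalities · global error bounds · normal maps · coherent orientation

**Mathematics Subject Classification (2020)** 90C33 · 49J53 · 47H11

## 1 Introduction

When the data of an equilibrium model change by an amount that is not small, local sensitivity analysis does not say how far the equilibrium can move. For that one needs a bound valid for every pair of data. This paper determines when such a bound exists, and with which constants, for variational inequalities over moving polyhedra.

Let $S$ be a *graph-convex polyhedral multifunction* from $\mathbb R^d$ to $\mathbb R^n$, meaning that its graph $\operatorname{gph}S$ is a nonempty polyhedral convex set. Write $\operatorname{dom}S$ and $\operatorname{im}S$ for the projections of the graph into $\mathbb R^d$ and $\mathbb R^n$. For $f:\operatorname{im}S\to\mathbb R^n$, $u\in\operatorname{dom}S$ and $w\in\mathbb R^n$, let $X(u,w)$ be the solution set of

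$$w\in f(x)+N_{S(u)}(x).\tag{1}$$

Here $N_C(x)$ is the normal cone of the convex set $C$ at $x$, taken to be empty if $x\notin C$. When the solution for $w=0$ is unique we denote it by $x(f,u)$.

The Euclidean projector $\Pi_{S(u)}$ satisfies, for some $\tau\ge0$,

$$\|\Pi_{S(u')}(z')-\Pi_{S(u)}(z)\|\le\tau\|u'-u\|+\|z'-z\|\tag{2}$$

for all $u,u'\in\operatorname{dom}S$ and $z,z'\in\mathbb R^n$; see Yen [23] and [21, Section 2.1]. From this, Robinson and Lu [21, Theorem 2] deduced the global bound

$$\|x(f',u')-x(f,u)\|\le\alpha\|u'-u\|+\beta\|f'[x(f,u)]-f[x(f,u)]\|\tag{3}$$

for functions $f,f'$ that are strongly monotone with modulus $m$ and Lipschitzian with modulus $M$. With $c=(1-m^2/M^2)^{1/2}$, their constants are $\alpha=(1+c)\tau M^2/m^2$ and $\beta=(1+c)/m$. (We read their $\nu$ as $1-c$, the value used in their proof.) An estimate of Nesterov and Scrimali [15] reduces $\alpha$ to $\tau M/m$, and an elementary argument gives $\beta=1/m$.

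The closest results without monotonicity are local, or restrict either the function or the set. Robinson [19] characterized unique solvability by coherent orientation for affine $f$ and a fixed polyhedron. Lu and Robinson [12] allowed the right-hand sides of the constraints to vary, and obtained local conclusions for nonlinear problems. Pang and Ralph [16] treated local invertibility in the piecewise smooth case, and Izmailov [8] gave a local sufficient condition in terms of Clarke's generalized Jacobian. Global uniqueness for nonlinear problems over the orthant was studied by Megiddo and Kojima [14] and by Kojima and Saigal [9]. Exact Lipschitz moduli are known for convex quadratic programs [2, 11].

Our main result, Theorem 2, applies to every graph-convex polyhedral $S$ and every continuous $f$. It characterizes the case in which $X$ is single-valued and obeys a prescribed global Lipschitz bound. Among families of continuous functions closed under addition of constants, it therefore identifies exactly those for which solutions exist, are unique, and satisfy (3). The principal step is an extension of Robinson's homeomorphism theorem to functions that are merely continuous.

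Section 2 proves these results. Section 3 derives explicit bounds for Lipschitzian, smooth, and strongly monotone functions, and Section 4 records the limits of the analysis. Norms written $\|\cdot\|$ are Euclidean. We use standard properties of the Brouwer degree, including invariance of domain [4], and elementary facts about covering spaces.

## 2 Normal maps and global solution bounds

In Section 2.1 we fix a polyhedron and determine when a coherently oriented normal map is a local homeomorphism. In Section 2.2 we let the polyhedron move and prove the main theorem.

### 2.1 Coherent orientation without derivatives

Let $C\subset\mathbb R^n$ be a nonempty polyhedral convex set. All faces are understood to be nonempty. For a face $F$, let $\operatorname{par}F$ be the subspace parallel to $\operatorname{aff}F$, let $P_F$ be the orthogonal projector on that subspace, and let $N_C(F)$ be the common value of $N_C$ on $\operatorname{ri}F$. The description of normal cones by active constraints gives, for $x\in F$,

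$$N_C(F)\subset N_C(x),\qquad N_C(F)-N_C(F)=(\operatorname{par}F)^\perp,\qquad N_F(x)=N_C(x)-N_C(F).\tag{4}$$

We recall the normal manifold of [19]. Its *cells* are the $n$-dimensional polyhedra $\sigma_F=F+N_C(F)$, which cover $\mathbb R^n$ and have disjoint interiors. If $x\in F$ and $y\in N_C(F)$, then $\Pi_C(x+y)=x$.

Each $z\in\mathbb R^n$ belongs to $\operatorname{ri}F+\operatorname{ri}N_C(E)$ for exactly one pair of faces $F\subset E$. Here $F$ is the smallest face containing $\Pi_C(z)$, and $E$ is the face on which $\langle z-\Pi_C(z),\cdot\rangle$ is maximized. We call $(F,E)$ the *type* of $z$ and $\dim E-\dim F$ its *depth*. The cells containing $z$ are the $\sigma_H$ with $F\subset H\subset E$. At depths zero, one and two there are respectively one, two and four of them.

The *normal map* of $f$ on $C$ is

$$h(z)=f(\Pi_C(z))+z-\Pi_C(z).$$

Solutions of $w\in f(x)+N_C(x)$ correspond bijectively to points of $h^{-1}(w)$, through $z=x+w-f(x)$ and $x=\Pi_C(z)$.

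Define the *face map* $f_F=P_Ff|_F$. If $f_F$ is continuous and injective near a point of $\operatorname{ri}F$, it has a local degree $\pm1$ there, which is locally constant. For this purpose we identify $\operatorname{aff}F$ with $\operatorname{par}F$ by translation, and assign degree $+1$ when $F$ is a point. For $x\in F$ and $y\in N_C(F)$ we have the orthogonal decomposition

$$h(x+y)=f_F(x)+[\,y+(I-P_F)f(x)\,].\tag{5}$$

Thus, if $f_F$ is injective on $D\subset F$, then $h$ is injective on $D+N_C(F)$. Multiplying $(I-P_F)f(x)$ by $t\in[0,1]$ preserves this injectivity. Consequently, for continuous $f$ with $f_F$ injective near $x$, the local degree of $h$ at $x+y\in\operatorname{int}\sigma_F$ equals that of $f_F$ at $x$.

**Definition 1** The function $f$ is *coherent at* $x\in C$ if there is an open ball $O$ centered at $x$, meeting only faces that contain $x$, such that $f$ is continuous on $C\cap O$, each $f_F$ is injective on $F\cap O$, and the local degrees of the $f_F$ on $O\cap\operatorname{ri}F$ have a common value $\varepsilon$. It is *coherent on* $C$ if it is coherent at each point of $C$.

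In the latter case $\varepsilon$ is independent of the point, because $C$ is connected. For affine $f$ this is Robinson's coherent orientation condition. We need two further properties.

**Definition 2** Let $x$ belong to a face $E$. We say that $f$ has *no reversal at $x$ on $E$* if

$$f(x')-f(x)\notin N_E(x)\quad\text{for all }x'\in E\setminus\{x\}\text{ sufficiently near }x.$$

The *ridge condition* holds on $C$ if, for each pair of faces $F\subset E$ with $\dim E-\dim F=2$, there is at least one $x\in\operatorname{ri}F$ at which $f$ has no reversal on $E$.

Conditions of this kind appear for rectangles in Gale and Nikaido [5], and for linear problems in Ioffe [7, Theorem 5.6].

**Definition 3** The function $f$ is *two-sided* on $C$ if $f|_C$ has a continuous extension to a neighborhood of $C$ in $\operatorname{aff}C$ such that, for every face $F$ and every $x\in F$, the map $P_Ff$ is injective on a neighborhood of $x$ in $\operatorname{aff}F$.

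The first lemma counts local preimages. The counting argument in its part (a) is standard for maps that embed each cell of a complex with the same orientation; compare [1, Appendix A].

**Lemma 1** *Let $z$ have type $(F,E)$, and let $f$ be coherent at $x=\Pi_C(z)$. Then $z$ is isolated in $h^{-1}(h(z))$. Let $k(z)$ be $\varepsilon$ times the local degree of $h$ at $z$.*

*a. We have $k(z)\ge1$, with equality if and only if $h$ is injective near $z$. Also, $k(z')=k(z)$ for all nearby $z'$ of the same type.*

*b. Suppose that a neighborhood of $z$ is the union of compact sets $V_1,V_2$ on each of which $h$ is injective, and that $z\notin\operatorname{int}V_1$. Then $k(z)=1$. Also, $k(z)=1$ whenever $z$ has depth at most one.*

*c. If $k(z)=1$, then $f$ has no reversal at $x$ on $E$. If $f$ has no reversal at $x$ on any face $H$ with $F\subset H\subset E$, then $k(z)=1$.*

*Proof* Take a closed ball $V$ centered at $z$, so small that $\Pi_C(V)\subset O$ and $V$ meets only cells containing $z$. By (5), $h$ is injective on each $V\cap\sigma_H$. Hence $z$ is the only preimage of $h(z)$ in $V$. Let $W$ be an open ball centered at $h(z)$ and disjoint from $h(\operatorname{bd}V)$, and put

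$$Z=\bigcup_H h(V\cap\operatorname{bd}\sigma_H).$$

Each point of $V\cap\operatorname{bd}\sigma_H$ is a limit of points of $V\cap\operatorname{int}\sigma_H$, whose images lie outside the compact set $h(V\cap\operatorname{bd}\sigma_H)$. Therefore $Z$ is closed and nowhere dense. If $w\in W\setminus Z$, all its preimages in $V$ are interior to cells and have local degree $\varepsilon$. So every such $w$ has exactly $k(z)$ preimages in $V$.

By invariance of domain, $h(V)\cap W$ contains a nonempty open set, so it meets $W\setminus Z$. This gives $k(z)\ge1$. The same conclusion applies at every point of $V$, and additivity of degree gives

$$k(z)=\sum_{z'\in V\cap h^{-1}(w)}k(z')\qquad(w\in W).\tag{6}$$

If $k(z)=1$, then (6) shows that $h$ is injective on $V\cap h^{-1}(W)$. The converse follows from the count above, with $V$ small. If $z'\in V\cap h^{-1}(W)$ has the same type as $z$, it belongs to every cell meeting $V$. It is then the only preimage of $h(z')$ in $V$, and (6) gives $k(z')=k(z)$. This proves (a).

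For (b), shrink the sets so that $V=V_1\cup V_2$, and suppose that $k(z)\ge2$. Each point of $W\setminus Z$ then has a preimage in $V_1$, so $W\subset h(V_1)$ by compactness. The inverse of $h|_{V_1}$ is continuous and injective. By invariance of domain it carries $W$ onto an open subset of $\mathbb R^n$ contained in $V_1$. That subset contains $z$, a contradiction. At depth one we apply this to the two cells containing $z$. At depth zero, $V$ lies in a single cell and $h$ is injective on it.

For (c), put $y=z-x\in\operatorname{ri}N_C(E)$. The tangent cone of the polyhedral cone $N_C(x)$ at $y$ is $N_C(x)-N_C(E)=N_E(x)$. Hence $y+r\in N_C(x)$ for all sufficiently small $r\in N_E(x)$. If $x'\in E$ is near $x$ and $r=f(x')-f(x)\in N_E(x)$, then

$$h(x+y+r)=f(x')+y=h(x'+y).$$

When $k(z)=1$ the two arguments of $h$ must coincide, and projecting on $C$ gives $x'=x$.

Finally, assume that there is no reversal at $x$ on any face between $F$ and $E$, and take $V$ correspondingly small. Choose $y_1\in\operatorname{ri}N_C(F)$ so near $y$ that $z_1=x+y_1$ belongs to $V\cap h^{-1}(W)$. Suppose that $x'+y'\in V$, with $x'\in H$ and $y'\in N_C(H)$, has the same image as $z_1$. Then $F\subset H\subset E$, and by (4),

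$$f(x')-f(x)=y_1-y'\in N_H(x).$$

It follows that $x'=x$ and $y'=y_1$. Since $z_1$ has depth zero, (6) gives $k(z)=k(z_1)=1$. ∎

For points of greater depth we use a general position argument. Call a compact subset of $\mathbb R^n$ *thin* if some homeomorphism of $\mathbb R^n$ carries it into a subspace of codimension at least three.

**Lemma 2** *If $Y$ is a finite union of thin sets and $W$ is an open ball, then $W\setminus Y$ is dense in $W$, path connected, and simply connected.*

*Proof* Let $D$ be a closed ball of dimension zero, one or two, and let $g:D\to W$ be continuous with boundary values outside $Y$. It suffices to approximate $g$ uniformly by maps that avoid $Y$ and have the same boundary values. We may treat the thin sets one at a time, since a sufficiently small later change preserves avoidance of a compact set.

Let $Y_1$ be one of these sets, and let the homeomorphism $\Theta$ carry it into a subspace $L$ of codimension at least three. Choose a continuous $\chi:D\to[0,1]$ that equals one near $g^{-1}(Y_1)$ and vanishes on the boundary of $D$. Approximate $\Theta g$ by a polynomial map $p$. The projection of $p(D)$ on $L^\perp$ has measure zero in $L^\perp$, so after a small translation $p(D)$ avoids $L$.

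Now consider $\Theta^{-1}\circ[\chi p+(1-\chi)\Theta g]$. It avoids $Y_1$ where $\chi=1$. On the closure of $\{\chi<1\}$ the map $\Theta g$ stays a positive distance from $\Theta(Y_1)$, so the new map also avoids $Y_1$ there if $p$ is close enough to $\Theta g$. It has the boundary values of $g$, and it converges uniformly to $g$ as $p\to\Theta g$. ∎

Reduction to codimension two was used for piecewise affine maps by Kuhn and Löwen [10], and for linear normal maps by Ralph [18] and Scholtes [22]. Related covering arguments are classical for open maps [3]. For a merely continuous map, the difficulty is that the image of a low-dimensional cell may be wildly embedded. The next proof shows that the structure of a normal map excludes this.

**Theorem 1** *Let $f$ be coherent on the polyhedral convex set $C$.*

*a. The normal map $h$ is a local homeomorphism if and only if the ridge condition holds.*

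*b. The ridge condition holds if $C$ is bounded, or if $f$ is two-sided on $C$.*

*Proof* Necessity in (a) follows from Lemma 1(a) and (c).

For sufficiency, take faces $F\subset E$ with $\dim E-\dim F=2$, and the point $x\in\operatorname{ri}F$ supplied by the ridge condition. If $F\subset H\subsetneq E$, points of $x+\operatorname{ri}N_C(H)$ have depth at most one. By Lemma 1(b) and (c), there is no reversal at $x$ on $H$. The second assertion of Lemma 1(c) now gives $k=1$ on $x+\operatorname{ri}N_C(E)$. The points of type $(F,E)$ form a convex set on which $k$ is locally constant. Thus $k=1$, and $h$ is a local homeomorphism, at every point of depth at most two.

Let $z$ have depth at least three, and take $V$ and $W$ as in the proof of Lemma 1. Let $\Sigma$ be the union of the compact sets

$$\Sigma_{F,E}=V\cap[F+N_C(E)],\qquad F\subset E,\quad\dim E-\dim F\ge3.$$

It contains every point of $V$ of depth at least three, and it lies in finitely many affine sets of codimension at least three.

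We claim that each nonempty $h(\Sigma_{F,E})$ is thin. Let $Q$ be the orthogonal projector on $\operatorname{par}E\cap(\operatorname{par}F)^\perp$, a subspace of dimension at least three. For $w=f(x)+y$ with $x\in F$ and $y\in N_C(E)$, we have

$$P_Fw=f_F(x),\qquad Qw=Qf(x).$$

The map $f_F$ is injective on the compact set $F\cap\Pi_C(V)$, so its restriction to that set has a continuous inverse. Compose this inverse with $Qf$, and extend the result by Tietze's theorem to a continuous function $g:\operatorname{par}F\to\operatorname{im}Q$. Then $Qw=g(P_Fw)$ on $h(\Sigma_{F,E})$. The map $w\mapsto w-g(P_Fw)$ is a homeomorphism, with inverse $w\mapsto w+g(P_Fw)$, and it carries $h(\Sigma_{F,E})$ into $\ker Q$. This proves the claim.

Put $Y=h(\Sigma)$ and $U=V\cap h^{-1}(W\setminus Y)$. Since $W$ avoids $h(\operatorname{bd}V)$, the set $U$ is open. The map $h:U\to W\setminus Y$ is a proper local homeomorphism, hence a covering. Its base is simply connected by Lemma 2, so $h$ is injective on each component of $U$.

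Choose an open ball $V'\subset V\cap h^{-1}(W)$ centered at $z$. Each point of $V'\setminus\Sigma$ has an open neighborhood $G\subset V'\setminus\Sigma$ that $h$ maps homeomorphically onto an open ball. By Lemma 2, $G\cap U$ is connected and dense in $G$. It therefore lies in one component of $U$, and overlapping neighborhoods determine the same component. As $V'\setminus\Sigma$ is connected, all of $V'\cap U$ lies in one component.

Hence a point outside $Y$ has at most one preimage in $V'$. Repeat the count in Lemma 1 with a closed ball inside $V'$, choosing the target point also outside the closed nowhere dense set $Y$. This gives $k(z)=1$ and completes (a).

For (b), first let $C$ be bounded. We use an index argument in the manner of Mas-Colell [13]. The function $h(z)-z$ is bounded, so $h$ is proper and has degree one. Each $h^{-1}(w)$ is compact and discrete, and

$$\varepsilon\sum_{z\in h^{-1}(w)}k(z)=1.$$

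Since $k\ge1$, the map $h$ is bijective. It is therefore a homeomorphism, and (a) applies.

Now let $f$ be two-sided, and use the same letter for its extension. Let $z$ have depth two and type $(F,E)$, put $x=\Pi_C(z)$, and let $H_1,H_2$ be the two faces strictly between $F$ and $E$. Define $C_1$ to be the closed halfspace of $\operatorname{aff}E$ that is bounded by $\operatorname{aff}H_1$ and contains $E$, and define $C_2=H_2$.

The maps $P_Ef$ and $P_{H_1}f$ are injective on balls about $x$ in $\operatorname{aff}E$ and $\operatorname{aff}H_1$. These balls meet $\operatorname{ri}E$ and $\operatorname{ri}H_1$ respectively, so both maps have degree $\varepsilon$ throughout them. Thus $f$ is coherent at $x$ relative to $C_1$. It is also coherent at $x$ relative to $C_2$, whose faces are faces of $C$. For each $C_i$ the point $z$ projects to $x$ and has depth one. By Lemma 1, the normal maps $h_i$ of $f$ on $C_i$ are injective near $z$.

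We have $\Pi_C=\Pi_{C_1}$ on $\sigma_E\cup\sigma_{H_1}$, because $N_C(E)$ is orthogonal to $\operatorname{par}E$ and each element of $N_C(H_1)$ is normal to $C_1$ along $H_1$. We have $\Pi_C=\Pi_{C_2}$ on $\sigma_{H_2}\cup\sigma_F$, because $\Pi_C$ takes values in $C_2$ there. So $h$ agrees with $h_1$ on the first union and with $h_2$ on the second. These unions cover a neighborhood of $z$. The point $z$ is not interior to the first, since it is a limit of interior points of $\sigma_F$. Lemma 1(b) gives $k(z)=1$, and Lemma 1(c) gives the ridge condition. ∎

For linear $f$, the following consequence is the sufficiency part of Robinson's theorem [19].

**Corollary 1** *Let $f$ be continuous on $\operatorname{aff}C$. If the maps $P_Ff:\operatorname{aff}F\to\operatorname{par}F$, over all faces $F$ of $C$, are homeomorphisms of the same degree, then $h$ is a homeomorphism of $\mathbb R^n$.*

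*Proof* The function $f$ is coherent and two-sided, so $h$ is a local homeomorphism. On each cell, (5) shows that a bound on $h(x+y)$ bounds $f_F(x)$, hence $x$, and hence $y$. Thus $h$ is proper. It is therefore a covering of $\mathbb R^n$, and so a homeomorphism. ∎

### 2.2 Application: a characterization of global bounds

We return to (1). For a face $\Phi$ of $\operatorname{gph}S$ put

$$L_\Phi=\{\xi\in\mathbb R^n\mid(0,\xi)\in\operatorname{par}\Phi\},$$

and let $P_\Phi$ be the orthogonal projector on $L_\Phi$.

To describe these objects by constraints, write $\operatorname{gph}S=\{(u,x)\mid Ax\le Bu+b\}$, and let $\mathcal I$ index the constraints active throughout $\Phi$. Then $L_\Phi=\ker A_{\mathcal I}$. The convex cone $K_\Phi$ generated by the rows of $A_{\mathcal I}$ satisfies $K_\Phi-K_\Phi=L_\Phi^\perp$. It is contained in $N_{S(u)}(x)$ for $(u,x)\in\Phi$, with equality on $\operatorname{ri}\Phi$. Each face $F$ of $S(u)$ is a section $\{x\mid(u,x)\in\Phi\}$ with $\operatorname{par}F=L_\Phi$: choose $\Phi$ so that $(u,x)\in\operatorname{ri}\Phi$ for $x\in\operatorname{ri}F$.

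We measure perturbations by an arbitrary seminorm $\gamma$ on $\mathbb R^d\times\mathbb R^n$.

**Definition 4** The function $f$ satisfies the *face estimate* with $\gamma$ if every point of every face $\Phi$ of $\operatorname{gph}S$ has a neighborhood in $\Phi$ in which all pairs $(u,x),(u',x')$ satisfy

$$\|x'-x\|\le\gamma(u'-u,q)\quad\text{whenever}\quad P_\Phi q=P_\Phi[f(x')-f(x)].\tag{7}$$

For $\gamma(\eta,q)=\alpha\|\eta\|+\beta\|q\|$, condition (7) reads

$$\|x'-x\|\le\alpha\|u'-u\|+\beta\|P_\Phi[f(x')-f(x)]\|.$$

It compares nearby points with common active constraints, and involves neither multipliers nor complementarity. Taking $u'=u$ shows that it makes every face map locally injective. Coherence then adds only the requirement that the degrees agree.

**Theorem 2** *Let $S$ be a graph-convex polyhedral multifunction from $\mathbb R^d$ to $\mathbb R^n$, let $f:\operatorname{im}S\to\mathbb R^n$ be continuous, and let $\gamma$ be a seminorm on $\mathbb R^d\times\mathbb R^n$. Let $(u,w)$ and $(u',w')$ range over $\operatorname{dom}S\times\mathbb R^n$.*

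*a. Suppose that $f$ satisfies the face estimate with $\gamma$ and is coherent on each $S(u)$. Then every $X(u,w)$ is nonempty, and for each $x\in X(u,w)$ there is $x'\in X(u',w')$ with*

$$\|x'-x\|\le\gamma(u'-u,w'-w).\tag{8}$$

*b. The multifunction $X$ is everywhere single-valued and satisfies (8) if and only if $f$ satisfies the face estimate with $\gamma$, is coherent on each $S(u)$, and satisfies the ridge condition on each $S(u)$. In that case (7) holds for all pairs of points of each $\Phi$.*

*c. The ridge condition may be omitted from (b) in each of the following cases:*

- *(i) the sets $S(u)$ are bounded;*
- *(ii) $f$ is two-sided on each $S(u)$;*
- *(iii) $f$ is the restriction of a $C^1$ function on an open set containing $\operatorname{im}S$;*
- *(iv) $S(u)=\{x\mid Ax\le u\}$ for a $d\times n$ matrix $A$.*

*Proof* For (a) we establish a calmness property and inner semicontinuity, and then continue along segments. This scheme follows [20] and [21, Theorem 1]; see also Hager [6].

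Suppose that $x_j\in X(u_j,w_j)$ and $(u_j,w_j,x_j)\to(u,w,x)$. We claim that

$$x\in X(u,w),\qquad\|x_j-x\|\le\gamma(u_j-u,w_j-w)\quad\text{for all large }j.\tag{9}$$

There are finitely many faces, so it suffices to treat a subsequence with $(u_j,x_j)\in\operatorname{ri}\Phi$ for a fixed $\Phi$. Then $w_j-f(x_j)\in K_\Phi$. In the limit, $(u,x)\in\Phi$ and $w-f(x)\in K_\Phi$, so $x\in X(u,w)$. Moreover, $P_\Phi(w_j-w)=P_\Phi[f(x_j)-f(x)]$, and (7) proves the claim.

Next let $x\in X(u,w)$ and $(u_j,w_j)\to(u,w)$. Write $h_u$ for the normal map on $S(u)$, and put $z=x+w-f(x)$. By (2) and continuity of $f$, the maps $h_{u_j}-w_j$ converge to $h_u-w$ uniformly on compact sets. By Lemma 1, $z$ is an isolated zero of the limit, with nonzero local degree. Every small ball about $z$ therefore contains a zero of $h_{u_j}-w_j$ for all large $j$. Projecting on $S(u_j)$, we obtain $x_j\in X(u_j,w_j)$, for large $j$, with $x_j\to x$.

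Now put $p=(u,w)$, $p'=(u',w')$ and $p_t=p+t(p'-p)$, and fix $x\in X(p)$. Consider

$$T=\{t\in[0,1]\mid\text{some }x_t\in X(p_t)\text{ satisfies }\|x_t-x\|\le t\gamma(p'-p)\}.$$

This set contains zero. It is closed, by boundedness of the points $x_t$ and the first assertion of (9). Suppose that its largest element $t$ is less than one, and let $t_j\downarrow t$ with $t_j>t$. By the preceding paragraph there are $x_j\in X(p_{t_j})$ converging to $x_t$. By (9), $\|x_j-x_t\|\le(t_j-t)\gamma(p'-p)$ for large $j$, so $t_j\in T$. This contradiction shows that $1\in T$, which is (8). Since $x\in X(u,f(x))$ for every $(u,x)\in\operatorname{gph}S$, one value of $X$ is nonempty, and hence all are. This proves (a).

For sufficiency in (b), only uniqueness remains. Fix $u$. By Theorem 1, $h_u$ is a local homeomorphism. We use the following form of the line-lifting theorem [17]: a local homeomorphism $h:\mathbb R^n\to\mathbb R^n$ is bijective if every continuous path $z:[0,t^*)\to\mathbb R^n$, with $t^*<\infty$ and $h(z(t))$ affine in $t$, has a limit at $t^*$.

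Suppose then that $h_u(z(t))=w+tq$, and put $x(t)=\Pi_{S(u)}(z(t))$. By (9), for each $t$ we have $\|x(s)-x(t)\|\le|s-t|\gamma(0,q)$ for all $s$ near $t$. Thus $x(\cdot)$ is Lipschitzian on $[0,t^*)$ and has a limit in the closed set $S(u)$. It follows that

$$z(t)=x(t)+w+tq-f(x(t))$$

also has a limit. Hence $h_u$ is bijective, and $X$ is single-valued.

For necessity, take any $(u,x),(u',x')\in\Phi$ and any $q$ as in (7). Since $q-f(x')+f(x)\in L_\Phi^\perp$, this vector equals $y'-y$ for some $y,y'\in K_\Phi$. Put $w=f(x)+y$ and $w'=f(x')+y'$. Then $x\in X(u,w)$, $x'\in X(u',w')$ and $w'-w=q$. Single-valuedness and (8) give (7) for this arbitrary pair.

In particular, every face map is injective. Each $h_u$ is a continuous bijection, hence a homeomorphism with constant local degree. By the discussion of (5), all face maps on $S(u)$ have that degree. So $f$ is coherent on $S(u)$, and Theorem 1(a) gives the ridge condition. This proves (b).

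For (c), assume the face estimate and coherence. Cases (i) and (ii) follow from Theorem 1(b). We reduce the other two cases to (ii). Put $\beta=\max_{\|q\|\le1}\gamma(0,q)$.

In case (iii), differentiating (7) with $u'=u$ gives

$$\|\xi\|\le\beta\|P_F\nabla f(x)\xi\|\qquad(\xi\in\operatorname{par}F)$$

for $x\in\operatorname{ri}F$. By continuity the same holds for all $x\in F$. The inverse function theorem shows that $f$ is two-sided.

In case (iv), $\operatorname{im}S=\mathbb R^n$. Let $F$ be a face of $S(u)$, and let $\mathcal I$ index the constraints active throughout $F$. Put $u'_i=u_i$ for $i\in\mathcal I$ and $u'_i=u_i+1$ otherwise. Then

$$F'=\{x\in S(u')\mid A_{\mathcal I}x=u_{\mathcal I}\}$$

is a face of $S(u')$ with $\operatorname{aff}F'=\operatorname{aff}F$ and $F\subset\operatorname{ri}F'$. The face estimate makes $f_{F'}$ locally injective, so $f$ is again two-sided. ∎

Perturbations of the function reduce to perturbations of $w$. This gives the announced extension of (3).

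**Corollary 2** *Let $S$ and $\gamma$ be as in Theorem 2, and let a continuous function $f'$ satisfy the equivalent conditions of part (b). For any function $f:\operatorname{im}S\to\mathbb R^n$, any solution $x$ of $0\in f(x)+N_{S(u)}(x)$, and any $u'\in\operatorname{dom}S$,*

$$\|x(f',u')-x\|\le\gamma(u'-u,f(x)-f'(x)).\tag{10}$$

*Conversely, let $\mathscr F$ be a family of continuous functions closed under addition of constant vectors. If $x(f,u)$ exists and is unique for all $(f,u)\in\mathscr F\times\operatorname{dom}S$, and (10) holds for any two such pairs, then every member of $\mathscr F$ satisfies those conditions.*

*Proof* The point $x$ solves (1) for the function $f'$ with $w=f'(x)-f(x)$. Apply (8) with $w'=0$. For the converse, (10) applied to $f-w$ and $f-w'$ is (8). ∎

For affine functions, coherent orientation alone gives uniqueness. One might therefore expect the ridge condition always to be redundant, but this fails even for Lipschitzian functions. Let $S(u)=\mathbb R^2_+$ for all $u$, and in complex notation put

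$$f(re^{i\theta})=re^{i(\pi/3+11\theta/3)},\qquad r\ge0,\quad0\le\theta\le\pi/2.$$

For two points with radii $r,r'$ and angular difference $\Delta\in[0,\pi/2]$,

$$\|x'-x\|^2=(r'-r)^2+4rr'\sin^2(\Delta/2),$$

$$\|f(x')-f(x)\|^2=(r'-r)^2+4rr'\sin^2(11\Delta/6).$$

The ratio of the two sines is bounded above and bounded away from zero on $(0,\pi/2]$. Thus $f$ and its inverse are Lipschitzian. The Jacobian determinant is positive in the open quadrant, and on each edge the face map is $r\mapsto r/2$. So $f$ is coherent and satisfies the face estimate with $\gamma(\eta,q)=\beta\|q\|$ for some $\beta$.

Nevertheless, $w=(-1,-1)$ gives two solutions. One is the origin. The other is an interior point with $f(x)=w$, which exists because $\pi/3<5\pi/4<13\pi/6$. Part (a) of Theorem 2 still bounds the motion of the solution sets.

## 3 Explicit bounds with and without monotonicity

We now specialize Theorem 2 to three classes of functions. Throughout, $S$ is graph-convex polyhedral and $\tau$ satisfies (2). Each bound below also yields a bound for perturbations of the function, by Corollary 2.

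For the identity function, $X(u,w)=\{\Pi_{S(u)}(w)\}$. Theorem 2(b) and scaling therefore give $\|\xi\|\le\tau\|\eta\|+\|P_\Phi\xi\|$ for $(\eta,\xi)\in\operatorname{par}\Phi$. Since $(\eta,\xi-P_\Phi\xi)$ also belongs to $\operatorname{par}\Phi$, we obtain

$$\|(I-P_\Phi)\xi\|\le\tau\|\eta\|\qquad((\eta,\xi)\in\operatorname{par}\Phi).\tag{11}$$

The first result replaces strong monotonicity by oriented invertibility along finitely many subspaces.

**Corollary 3** *Let $f:\mathbb R^n\to\mathbb R^n$ be Lipschitzian with modulus $M$. Suppose that, for every face $\Phi$ of $\operatorname{gph}S$,*

$$\|\ell\|\le\beta\|P_\Phi[f(x+\ell)-f(x)]\|\qquad(x\in\mathbb R^n,\ \ell\in L_\Phi),\tag{12}$$

*and that all the maps $\ell\mapsto P_\Phi f(x+\ell)$ have the same local degree. Then $X$ is single-valued and satisfies (8) with*

$$\gamma(\eta,q)=\tau(1+\beta M)\|\eta\|+\beta\|q\|.$$

*If $S(u)=\{x\mid Ax\le u\}$, then (12) and the degree condition are also necessary for $X$ to be single-valued and Lipschitzian, with modulus $\beta$ in $w$.*

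*Proof* The hypotheses make $f$ coherent and two-sided on each $S(u)$. For two points of $\Phi$, write $x'-x=v+\ell$ with $\ell\in L_\Phi$ and $v\perp L_\Phi$. Applying (12) at $x+v$ gives

$$\|\ell\|\le\beta\|P_\Phi[f(x')-f(x)]\|+\beta M\|v\|.$$

Together with (11), this is the face estimate, so Theorem 2(c) applies.

For necessity, the subspaces $L_\Phi$ are the kernels $\ker A_{\mathcal I}$, where $\mathcal I$ is any set of row indices. Given $x$ and $\ell\in\ker A_{\mathcal I}$, take $u_{\mathcal I}=A_{\mathcal I}x$ and take the other components of $u$ large. Then $x$ and $x+\ell$ lie in the relative interior of a face of $S(u)$ parallel to $\ker A_{\mathcal I}$. The global form of (7) gives (12).

By homotopy invariance, the degree associated with a fixed subspace is independent of $x$. The minimal faces of $S(u)$ are translates of $\ker A$. Coherence therefore shows that the degree for $\ker A_{\mathcal I}$ equals the degree for $\ker A$. ∎

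For an illustration, let $S(u)=\{x\in\mathbb R^2\mid Ax\le u\}$, with the rows of $A$ chosen from $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,-1)$. Put

$$f(x)=\bigl(x_1+3\max\{0,\min\{x_1,x_2\}\},\ \ x_2+3\min\{0,\max\{x_1,x_2\}\}\bigr).$$

This piecewise linear function maps each quadrant bijectively onto itself, and is the identity on two of them. It is thus a homeomorphism of degree one with a Lipschitzian inverse. The one-dimensional subspaces $L_\Phi$ are spanned by nonnegative vectors, and $f(x)-x$ is order preserving. On these subspaces (12) holds with $\beta=1$ and the degree is one. Hence Corollary 3 applies.

However, the matrices

$$\begin{bmatrix}1&3\\0&1\end{bmatrix},\qquad\begin{bmatrix}1&0\\3&1\end{bmatrix}$$

occur as Jacobians arbitrarily near the origin. Their symmetric parts are indefinite, so $f$ is not monotone. One of their convex combinations is singular, so the generalized Jacobian test of [8] fails when the origin is an interior solution.

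For smooth functions, Theorem 2 gives a global counterpart of the results of [12], with exact constants. Write $J_\Phi(x)=P_\Phi\nabla f(x)|_{L_\Phi}$, with determinant one if $L_\Phi=\{0\}$.

**Corollary 4** *Let $f$ be $C^1$ on an open set containing $\operatorname{im}S$, and let $\gamma$ be a seminorm. Then $X$ is single-valued and satisfies (8) if and only if both of the following hold:*

*a. For each $u\in\operatorname{dom}S$, the determinants of $P_F\nabla f(x)|_{\operatorname{par}F}$, over all faces $F$ of $S(u)$ and all $x\in F$, are nonzero and have one sign.*

*b. For each face $\Phi$ of $\operatorname{gph}S$ and each $(u,x)\in\Phi$, one has $\|\xi\|\le\gamma(\eta,q)$ whenever*

$$(\eta,\xi)\in\operatorname{par}\Phi,\qquad P_\Phi\nabla f(x)\xi=P_\Phi q.\tag{13}$$

*Proof* For necessity, take $(u,x)\in\operatorname{ri}\Phi$ and a solution of (13). Apply (7) to $(u,x)$ and $(u+t\eta,x+t\xi)$, using the vector $tq+f(x+t\xi)-f(x)-t\nabla f(x)\xi$. Dividing by $t$ and letting $t\downarrow0$ gives (b) on $\operatorname{ri}\Phi$. Equivalently,

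$$\|\xi\|\le\gamma(\eta,\nabla f(x)\xi+y)\qquad((\eta,\xi)\in\operatorname{par}\Phi,\ y\in L_\Phi^\perp),$$

and this extends to $\Phi$ by continuity. Taking $\eta=0$ and $q=0$ shows that each $J_\Phi(x)$ is nonsingular. Its determinant thus has constant sign on $\Phi$, and coherence gives (a).

Conversely, (a) and the inverse function theorem give coherence. Put $\beta=\max_{\|q\|\le1}\gamma(0,q)$, and take $\delta>0$ with $\beta\delta<1$. For points of $\Phi$ near a fixed $(\bar u,\bar x)\in\Phi$,

$$f(x')-f(x)=\nabla f(\bar x)(x'-x)+r,\qquad\|r\|\le\delta\|x'-x\|.$$

For $q$ as in (7), condition (b) gives

$$\|x'-x\|\le\gamma(u'-u,q-r)\le\gamma(u'-u,q)+\beta\delta\|x'-x\|.$$

The face estimate therefore holds with $\gamma/(1-\beta\delta)$. Apply Theorem 2(c) and let $\delta\downarrow0$. ∎

Under condition (a), the system (13) has the solution $\xi=R_\Phi(x)\eta+J_\Phi(x)^{-1}P_\Phi q$, where $R_\Phi(x)$ is linear on the projection of $\operatorname{par}\Phi$ into $\mathbb R^d$. The least constants for which (8) holds with $\gamma(\eta,q)=\alpha\|\eta\|+\beta\|q\|$ are consequently

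$$\alpha=\max_\Phi\sup_{(u,x)\in\Phi}\|R_\Phi(x)\|,\qquad\beta=\max_\Phi\sup_{(u,x)\in\Phi}\|J_\Phi(x)^{-1}\|.$$

A global bound exists exactly when both are finite.

Finally, we return to the hypotheses of [21, Theorem 2]. Here the freedom to choose $\gamma$ is useful.

**Corollary 5** *Let $f$ and $f'$ be strongly monotone with modulus $m>0$ and Lipschitzian with modulus $M\ge m$ on $\operatorname{im}S$. For $u,u'\in\operatorname{dom}S$ put*

$$c=(1-m^2/M^2)^{1/2},\qquad s=M\tau\|u'-u\|,\qquad e=\|f'[x(f,u)]-f[x(f,u)]\|.$$

*Then*

$$\|x(f',u')-x(f,u)\|\le m^{-1}(s^2+2cse+e^2)^{1/2}.\tag{14}$$

*For every choice of $m$, $M$, $\tau$, $\|u'-u\|$ and $e$, equality occurs in an example in $\mathbb R^2$.*

*Proof* Define

$$\gamma(\eta,q)=m^{-1}\bigl(M^2\tau^2\|\eta\|^2+2cM\tau\|\eta\|\|q\|+\|q\|^2\bigr)^{1/2}.$$

This is a seminorm because $0\le c<1$. To verify the face estimate for $f'$, take two points of $\Phi$ with $\xi=x'-x\ne0$. Put $g=f'(x')-f'(x)$ and $v=(I-P_\Phi)\xi$, and define angles $\theta,\varphi,\psi\in[0,\pi/2]$ by

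$$\sin\theta=\frac mM,\qquad\sin\varphi=\frac{\|v\|}{\|\xi\|},\qquad\sin\psi=\frac{\|P_\Phi g\|}{M\|\xi\|}.$$

Since $\|g\|\le M\|\xi\|$, we have $\|(I-P_\Phi)g\|\le M\|\xi\|\cos\psi$. Splitting the inner product along $L_\Phi$ and $L_\Phi^\perp$ gives

$$m\|\xi\|^2\le\langle g,\xi\rangle\le M\|\xi\|^2\sin(\varphi+\psi).$$

Hence $\varphi+\psi\ge\theta$. Choose $\varphi_0\in[0,\varphi]$ and $\psi_0\in[0,\psi]$ with sum $\theta$. Then

$$\sin^2\theta=\sin^2\varphi_0+2c\sin\varphi_0\sin\psi_0+\sin^2\psi_0\le\sin^2\varphi+2c\sin\varphi\sin\psi+\sin^2\psi.$$

Multiplying by $M^2\|\xi\|^2$ yields

$$m^2\|\xi\|^2\le M^2\|v\|^2+2cM\|v\|\|P_\Phi g\|+\|P_\Phi g\|^2.$$

By (11), and because $\|P_\Phi g\|\le\|q\|$ whenever $P_\Phi q=P_\Phi g$, this proves (7).

The problem (1) for $f'$ has a unique solution for every $(u,w)$, by [21, Theorem 2(a)]. Its normal maps are therefore homeomorphisms, and $f'$ is coherent by the discussion of (5). Theorem 2(a) gives (8), and Corollary 2 gives (14).

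For equality, take $S(u)=\{x\in\mathbb R^2\mid x_2=\tau u\}$ and

$$f(x)=(mx_1-cMx_2,\ cMx_1+mx_2),\qquad f'=f-(e,0).$$

These data have the required moduli. With $u=0$ and $u'\ge0$, we have $x(f,0)=0$ and $x(f',u')=((e+cs)/m,\ s/M)$. The norm of the latter point is the right side of (14). ∎

The bound $(s+e)/m$ available from [15] is (14) with $c$ replaced by one. Thus (14) agrees with that bound when $s=0$ or $e=0$, and is strictly smaller otherwise.

## 4 Other variations

The results above allow the function and the right-hand sides of the constraints to vary, but keep the constraint matrix fixed. This is used in (9), where the cones $K_\Phi$ must not depend on the parameter. Some restriction is unavoidable, because under perturbations of the matrix even the projector can fail to be Lipschitzian [21, Section 4].

The necessity statements rely on allowing every constant term $w$. If only a restricted set of functions or constant terms is admitted, some faces may never contain a solution, and a global bound can hold although our conditions fail.

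The characterization also does not provide an efficient test. The number of faces can be exponential in the size of the data, and computing the optimal Lipschitz constant is already NP-hard for strictly convex parametric quadratic programs [11].
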